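# Gradient Coding with Secret Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient codes protect distributed learning from slow compute nodes by storing each of $k$ tasks on about $s$ nodes. If a random $\epsilon$ fraction of the nodes straggles, a fractional repetition code (FRC) loses only an $\epsilon^s$ fraction of the tasks. An adversary who knows the assignment can make any code lose an $\epsilon/s$ fraction. Charles and Papailiopoulos proposed to resist adversaries by making the structure of the code hard to find. We determine what hiding can achieve when the assignment is completely secret, the decoder is arbitrary, and the adversary sees only the outputs. Over $T$ rounds, the optimal average error is $k\min\{1,\epsilon^s(1+T/\ln k)\}$ up to factors polynomial in $s$, and a randomly permuted FRC attains it. Computational hardness cannot prevent the loss of accuracy: one polynomial-time adversary drives every code with $s=O(\log k)$ to error $\Omega(k/s^4)$ within polynomially many rounds. Moving the data does prevent it. Up to factors polynomial in $s$, reassigning an $\epsilon^s/\ln k$ fraction of the tasks per round is necessary and sufficient to keep the random-straggler error forever.

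## I. Introduction

Synchronous distributed training waits in every round for its slowest compute nodes, the *stragglers*. Gradient codes [1] avoid the wait by replicating data, so that the master can estimate the gradient from the nodes that respond. Consider $k$ tasks, $k$ nodes holding $s$ tasks each, and $\epsilon k$ stragglers. If the stragglers are random, the FRC has squared error about $\epsilon^sk$ [3]. If they are adversarial, codes built from expanders [2] or block designs [5] have error of order $k/s$. Further constructions and bounds appear in [6]–[8].

Charles, Papailiopoulos and Ellenberg [3] showed that finding the worst stragglers for a fixed decoding rule is NP-hard. Charles and Papailiopoulos [4] then asked for a code that is as accurate as an FRC and resists efficient adversaries. Their stochastic block code (SBC) buries the blocks of an FRC in noise, so that locating them becomes a community detection problem. They left open whether accuracy and hardness can be had together.

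If the assignment is public, a greedy adversary forces error $\lfloor\epsilon k/s\rfloor$ on every code ([2]; see also [5, Sec. VI]). Exponentially small error against an adversary therefore requires a secret assignment. For one round this is easy, since a secret permutation makes every straggler set look random, as in Lipton's code scrambling [9]. Training, however, reuses one placement for many rounds, and each update leaks information about it. The decoder can respond by discarding available tasks, perhaps pseudorandomly, to disguise the real losses.

We ask how long any code can keep its accuracy in this game, and whether a computational bound on the adversary changes the answer.

### A. Our Contributions

We determine the optimal error for every number of rounds, up to factors polynomial in $s$. No disguise improves on a randomly permuted FRC by more than such a factor. We then give an efficient attack that works against all codes, including SBCs and codes with cryptographic decoders. It shows that hardness can save at most a constant factor in the load needed for FRC-like accuracy. Finally, we find the rate of data movement at which adversarial stragglers become nearly as harmless as random ones. To our knowledge, these are the first bounds for secret gradient codes against adaptive stragglers.

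The closest work concerns adaptive queries to sketches [10], [11] and to Bloom filters [12]. As in [11], our attacks combine a generic query with a small set learned from earlier answers. For Bloom filters, Naor and Yogev [12] showed that one-way functions give protection that is otherwise impossible. Our efficient attack rules out comparable protection here.

## II. Preliminaries

Vectors and matrices of the code are written in bold, and $\mathbf 1_k$ is the all-ones vector. We fix $\epsilon\in(0,1)$ and assume $s\ge2$ and $k\ge32s^4/\epsilon$. For the codes of Section III we also assume $s\mid k$. The letters $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change from line to line.

The master wants $f_1+\dots+f_k$, where the value $f_i$ of task $i$ is a partial gradient. Node $j$ returns $\sum_i\mathbf G_{i,j}f_i$ for a $k\times k$ assignment matrix $\mathbf G$. The master combines the responses using a vector $\mathbf v$ that vanishes on the stragglers. As in [4], the error is
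$$\operatorname{err}(\mathbf v)=\|\mathbf G\mathbf v-\mathbf 1_k\|_2^2 .$$

### A. Secret Gradient Codes

A *secret code* is any strategy for the master in the following game. It may use private randomness, memory and unlimited computation. Round $t=1,\dots,T$ has three steps.

1. The master privately chooses the set $N_i$ of nodes that store each task $i$, and a matrix $\mathbf G_t$ whose $i$th row is supported on $N_i$.
2. The adversary chooses a set $S_t$ of at most $\epsilon k$ stragglers.
3. The master chooses $\mathbf v_t$ vanishing on $S_t$. The adversary learns $\mathbf G_t\mathbf v_t$ and nothing else.

The vector $\mathbf G_t\mathbf v_t$ lists the weights of the tasks in the output. Anyone who knows the data can read it from the model update when the partial gradients are linearly independent. Corollary IV.3 treats scalar outputs.

The code has *load* $s$ if $\mathbb E\sum_i|N_i|\le sk$ in every round. It is *static* if the sets $N_i$ never change. It has *migration rate* at most $\mu$ if the expected total number of changes to these sets is at most $\mu kT$. These conditions must hold against every adversary. We measure performance by
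$$\overline{\operatorname{err}}_T=\frac1T\sum_{t=1}^T\mathbb E\operatorname{err}(\mathbf v_t).$$

Task $i$ is *missing* in round $t$ if $(\mathbf G_t\mathbf v_t)_i=0$. Let $Z_t$ be the set of missing tasks. Our attacks use only the facts that
$$N_i\subseteq S_t\ \Longrightarrow\ i\in Z_t,\qquad\operatorname{err}(\mathbf v_t)\ge|Z_t|.\tag{1}$$
The converse of the implication can fail, because the decoder may discard tasks on purpose.

## III. Gradient Coding Methods

Our upper bounds use two variants of the FRC of [1].

### A. Permuted FRCs

Partition the nodes uniformly at random into $m=k/s$ labeled *groups* of size $s$. Split the tasks into $m$ *batches* of size $s$, and store batch $i$ on group $i$. Each node returns the sum of its batch, and the master adds one response from every group that responds. A group is *hit* if all its nodes straggle. The error is $s$ times the number of groups hit.

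### B. Migrating FRCs

This code relocates data that the adversary may have found, much as adaptive filters repair discovered false positives [13]. For small constants $c_0,c_1\in(0,1)$ fixed in the appendix, let
$$r=\max\left\{1,\left\lfloor\frac{c_0\ln k}{s}\right\rfloor\right\},\qquad T_0=\max\left\{1,\left\lfloor\frac{c_1\epsilon^{-s}\ln k}{s^4}\right\rfloor\right\}.\tag{2}$$
The code runs in phases, each with a fresh random partition into $m$ labeled groups. It splits the tasks into $\lceil k/(s+1)\rceil$ batches of size at most $s+1$ and stores batch $i$ on group $i$. The other groups are *spare*. Encoding and decoding are as above.

Once a batch has been missing $r$ times on its current group, it moves to the spare group with the smallest label. The old group is unused for the rest of the phase. A phase ends after $T_0$ rounds, or earlier if a batch must move and no spare group remains. Every task is always stored on exactly $s$ nodes.

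## IV. Adaptive Stragglers

All proofs are in the appendix.

### A. Unbounded Adversaries

Define
$$\Phi(T)=k\min\left\{1,\ \epsilon^s\left(1+\frac{T}{\ln k}\right)\right\}.$$

**Theorem IV.1.** *Let $T\ge1$.*

*(a) There is an adversary against which every static code of load $s$ has $\overline{\operatorname{err}}_T\ge c\,s^{-4}\Phi(T)$.*

*(b) Against every adversary, the permuted FRC has $\overline{\operatorname{err}}_T\le Cs^3\Phi(T)$.*

Thus the optimal error grows linearly in time, and the exponential benefit of secrecy is gone after about $\epsilon^{-s}\ln k$ rounds. For a target error $\eta k$ with $\eta<c/s^4$, the required load is
$$s=\log_{1/\epsilon}\frac{1+T/\ln k}{\eta}\pm O(\log s).$$

The attack appears in Algorithm 1. It keeps all locations of a task that have not been refuted and plays a random one. If the decoder drops the task, it pays in error. If it delivers the task, it tends to refute many locations. For small $T$, the attack searches a subset of the nodes small enough to finish in time.

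> **Algorithm 1: Sampling attack.**
>
> Let $n=\lfloor\epsilon k/(4s^2)\rfloor$ and $w=\lfloor\epsilon k\rfloor-sn$. The input is an integer $u\in[w,k]$.
>
> 1. Choose $n$ target tasks and a set $U$ of $u$ nodes, uniformly and independently. For each target $i$, let $V_i$ consist of all $s$-subsets of $U$.
> 2. In each round, independently draw a uniform $w$-subset $W$ of $U$ and a uniform $A_i\in V_i$ for each target. Take $A_i=\emptyset$ if $V_i$ is empty.
> 3. Play $S=W\cup\bigcup_iA_i$. For each target $i$ that is not missing, delete all subsets of $S$ from $V_i$. Return to step 2.

### B. Polynomial-Time Adversaries

Algorithm 1 takes time $k^{s+O(1)}$ per round. This is superpolynomial at the load $s=\Theta(\log k)$ considered in [3], [4], so one might hope that a suitable decoder makes the search intractable. No decoder does.

**Theorem IV.2.** *There is an absolute constant $K$ and an adversary, running in time $k^K(2/\epsilon)^{Ks}$ per round, against which every static code of load $s$ has*
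$$\overline{\operatorname{err}}_T\ge\frac{\epsilon k}{1024\,s^4}\qquad\text{for all }T\ge(2/\epsilon)^{Ks}\ln^2k .$$
*If $2/\epsilon$ is replaced by $2s/\epsilon$ in both places, the bound improves to $\epsilon k/(128s)$.*

For $s=O(\log k)$, the first attack uses polynomial time and polynomially many rounds. The second does so for $s=O(\log k/\log\log k)$, and its error is within a constant factor of what public expander codes guarantee [2].

Suppose that $T\ge\ln^3k$. A code that beats the first bound for $T$ rounds, against adversaries running in time polynomial in $k$ and $T$, must have load $\Omega(\log T)$. The permuted FRC beats it against all adversaries with load $O(\log T)$.

The attack plays algebraically structured straggler sets. However the decoder answers, its answers either drop a target often or have large Fourier coefficients supported on that target's nodes. List decoding finds these coefficients, mixed with many spurious ones. The main combinatorial step merges their supports into small sets, so that capturing $\gamma$ more true nodes requires only $(2/\epsilon)^{O(\gamma)}$ guesses.

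The attack extends to nonlinear protocols with arbitrary messages and scalar outputs.

**Corollary IV.3.** *Fix a secret static placement of load $s$. In each round, let $f_1,\dots,f_k$ be fresh independent uniform signs, drawn after $S_t$ is chosen. Let the estimate $\tilde f$ be any function of the master's randomness, the past, $S_t$, and the values of the tasks stored on non-stragglers.*

*There is an absolute constant $K'$ and an adversary that sees only the values and $\tilde f$ after each round, runs in time $k^{K'}(2/\epsilon)^{K's}$ per round, and forces the average of $\mathbb E(\tilde f-\sum_if_i)^2$ over $T$ rounds to be at least $ck/s^4$ for all $T\ge k^{K'}(2/\epsilon)^{K's}$.*

### C. Moving the Data

Redrawing the placement in every round defeats any adversary, but moves the whole data set each time. An exponentially smaller rate suffices, and slightly below that rate the exponential accuracy disappears.

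**Theorem IV.4.** *Let $T\ge\lceil16s\epsilon^{-s}\ln k\rceil$.*

*(a) There is an adversary against which every code of load $s$ and migration rate at most $c\,s^{-4}\epsilon^s/\ln k$ has $\overline{\operatorname{err}}_T\ge ck/s^3$.*

*(b) The migrating FRC has migration rate at most $Cs^4\epsilon^s/\ln k$, and against every adversary it has $\overline{\operatorname{err}}_T\le Cs^2\epsilon^sk$.*

Random stragglers alone force error $\epsilon^sk/(4s)$ at any migration rate, as shown in the appendix. The error in (b) is therefore optimal up to a factor polynomial in $s$.

## V. Conclusion

A secret assignment protects a gradient code for about $\epsilon^{-s}\ln k$ rounds. A random permutation already achieves this, and no hardness assumption extends the protection beyond $(2/\epsilon)^{O(s)}\ln^2k$ rounds. Slow migration extends it indefinitely, provided the adversary cannot observe where the data goes.

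We have not optimized the powers of $s$, and our constant $K$ is large. We do not know whether an efficient adversary can match the exact base $1/\epsilon$ of Theorem IV.1 when $s=\Theta(\log k)$. Our bounds concern the decoding error in each round. Their consequences for particular optimization methods are a separate question.

## Appendix: Proof of Main Results

### A. The Sampling Attack

The analysis combines the halving argument of online learning [14] with a planting identity of the kind used in [15]. A related consistent-hypothesis attack appears in [12].

Algorithm 1 plays at most $w+sn\le\epsilon k$ nodes, and $n\ge\epsilon k/(8s^2)$. Put $\rho(u)=\binom ws/\binom us$. Since $w-s+1\ge\epsilon k(1-\frac1{2s})$, we have $w\ge2s$ and
$$\rho(k)\ge\epsilon^s/2.\tag{3}$$
Call task $i$ *thin* if $|N_i|\le s$. By Markov's inequality, the expected number of thin tasks in any round is at least $k-\frac{sk}{s+1}\ge\frac k{2s}$. Hence playing a uniformly random $w$-set forces expected error at least $\epsilon^sk/(4s)$ on any code.

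**Lemma A.1.** *Run Algorithm 1 for $L$ rounds, where $\rho(u)\ge8s\ln k/L$. Condition on the targets, on $U$, and on the initial placement. Let $i$ be a thin target with $N_i\subseteq U$. The expected number of rounds in which $i$ is missing is at least*
$$L/4-L\cdot\mathbb P(N_i\text{ changes during the run}).$$

*Proof.* Write $\rho=\rho(u)$. Call a round *good* if $V_i$ is empty or $S$ contains at least a $\rho/2$ fraction of its members. We claim that, given the past, each round is good with probability at least $1/2$.

Suppose that $V_i$ is nonempty, and let $z(Y)$ be the fraction of its members contained in $Y$. Form $Y\subseteq S$ by adding to $A_i$ a uniform $(w-s)$-subset of $W\setminus A_i$. By symmetry, given $A_i$, the set $Y$ is uniform among the $w$-subsets of $U$ that contain $A_i$. For every $w$-subset $Y_0$ of $U$, it follows that
$$\mathbb P(Y=Y_0)=\frac{z(Y_0)}{\binom{u-s}{w-s}}=\frac{z(Y_0)}{\rho\binom uw}.$$
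Summing over the sets with $z(Y_0)<\rho/2$ gives at most $1/2$. This proves the claim.

If $N_i$ does not change, then by (1) no member of $V_i$ containing $N_i$ is ever deleted, so $V_i$ stays nonempty. Initially $|V_i|\le k^s$. Every good round in which $i$ is not missing multiplies $|V_i|$ by at most $1-\rho/2$. There are thus at most $2s\ln k/\rho\le L/4$ such rounds. In all cases,
$$\#\{\text{rounds with }i\text{ missing}\}\ge\#\{\text{good rounds}\}-L/4-L\cdot\mathbb 1[N_i\text{ changes}].$$
Taking expectations finishes the proof. ∎

*Proof of Theorem IV.1(a).* If $T<8s\ln k$, then $\Phi(T)\le9s\epsilon^sk$, and random stragglers suffice.

Otherwise, take the largest $u\in[w,k]$ with $\rho(u)\ge8s\ln k/T$. It exists because $\rho(w)=1$. If $u<k$, then
$$\rho(u)=\frac{u+1}{u+1-s}\,\rho(u+1)<\frac{16s\ln k}{T}.$$
By (3), a fixed set of at most $s$ nodes lies in $U$ with probability at least
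$$\frac{\binom us}{\binom ks}=\frac{\rho(k)}{\rho(u)}\ge\min\left\{1,\frac{\epsilon^sT}{32s\ln k}\right\}.$$
The expected number of thin targets is at least $n/(2s)$. Lemma A.1 with $L=T$ now gives
$$\overline{\operatorname{err}}_T\ge\frac{\epsilon k}{64s^3}\min\left\{1,\frac{\epsilon^sT}{32s\ln k}\right\}\ge c\,s^{-4}\Phi(T).\qquad∎$$

### B. Random Partitions

Fix $c_0\in(0,1)$ such that $c_0\ln\frac{2e^2}{c_0\epsilon}\le\frac14$. By (2), $r\ge c_0\ln k/(2s)$. The next proof uses a description-length argument in the spirit of [16].

**Lemma A.2.** *Partition the nodes uniformly into $m$ labeled groups of size $s$. An adversary plays $T\le\epsilon^{-s}\ln k$ rounds and learns after each round the labels of the groups hit. Let $X_j$ be the number of groups hit at least $j$ times. Then*
$$\sum_{j=1}^r\mathbb EX_j\le Cs\,\epsilon^skT.$$

*Proof.* We first remove the labels. The *history* of a group after $t$ rounds is the string $\sigma\in\{0,1\}^t$ that records its hits. Let $n_\sigma$ be the number of groups with history $\sigma$.

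Condition on the unlabeled partition and on the adversary's coins and observations. The labeling is then uniform among those that match each observed label history to a group with that history. The next observation therefore consists of an independent uniform $n_{\sigma1}$-subset of the labels with history $\sigma$, for each $\sigma$. The adversary could sample these subsets itself. We may thus assume that it is told only the numbers $n_\sigma$. By fixing its coins, we may also assume that it is deterministic.

Let $F_j$ be the family of all $s$-sets contained in at least $j$ of $S_1,\dots,S_T$, and put $\lambda_j=m|F_j|/\binom ks$. Each $S_t$ contains at most $\epsilon^s\binom ks$ sets of size $s$, so
$$\sum_j\lambda_j\le\lambda:=\epsilon^smT.\tag{4}$$

Fix $j\le\min\{r,T\}$. Define the *advice* to be the list of the numbers $n_\sigma$ for all strings $\sigma$ that end in $1$ and have fewer than $j$ ones. There are $D_j=\sum_{h=1}^{j-1}\binom Th$ such strings, so the advice takes at most $(m+1)^{D_j}$ values.

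For each fixed value of the advice, consider the following deterministic procedure. Having computed $S_t$, it asks, for each $s$-set just covered for the $j$th time, whether that set is a group. From the groups found so far, it computes $n_{\sigma1}$ for the strings $\sigma1$ of length $t$ with at least $j$ ones. It reads the other numbers $n_{\sigma1}$ from the advice, sets $n_{\sigma0}=n_\sigma-n_{\sigma1}$, and computes $S_{t+1}$. It stops if the numbers are impossible. With the true advice, it asks once about each member of $F_j$ and receives $X_j$ positive answers.

Let $1\le H\le H_0:=\lfloor k/(4s^2)\rfloor+1$. For $h<H$ we have
$$\binom{k-hs}{s}\Big/\binom ks\ge1-\frac{hs^2}{k-s}\ge\frac12 .$$
Hence any $H$ distinct $s$-sets are all groups with probability at most
$$\prod_{h=0}^{H-1}\frac{m-h}{\binom{k-hs}{s}}\le\left(\frac{2m}{\binom ks}\right)^H.$$
In a deterministic procedure, the positions of the first $H$ positive answers determine the sets asked about at those positions. The probability of $H$ positive answers among the first $q$ questions is therefore at most
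$$\binom qH\left(\frac{2m}{\binom ks}\right)^H.\tag{5}$$
For $q=\lfloor H\binom ks/(2e^2m)\rfloor$, this is at most $e^{-H}$. A union bound over the advice gives
$$\mathbb P(X_j\ge H)\le\mathbb P(2e^2\lambda_j>H)+\min\{1,(m+1)^{D_j}e^{-H}\}.$$
Since $X_j\le m\le4sH_0$, we have $X_j\le4s\min\{X_j,H_0\}$. Summing over $H\le H_0$ yields
$$\mathbb EX_j\le4s\left(2e^2\,\mathbb E\lambda_j+D_j\ln(m+1)+2\right).\tag{6}$$

*Case 1: $r=1$.* Here $D_1=0$, so there is no advice. If $\lambda\ge1/4$, then (4) and (6) prove the lemma. Otherwise, apply (5) with $q=\lfloor\lambda\binom ks/m\rfloor\ge|F_1|$. This gives $\mathbb P(X_1\ge H)\le(2\lambda)^H$ for $H\le H_0$, so $\mathbb EX_1\le16s\lambda$.

*Case 2: $r\ge2$.* Now $rs\le c_0\ln k$. Since $\epsilon^{-s}\ln k\ge\max\{T,r\}$, the choice of $c_0$ gives
$$D_j\le\left(\frac{e\,\epsilon^{-s}\ln k}{r}\right)^r\le\left(\frac{2e^2}{c_0\epsilon}\right)^{rs}\le k^{1/4}.$$
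It also gives $\epsilon^s\ge k^{-1/4}$. Hence $D_j\ln(m+1)+2\le C\epsilon^sk$. Sum (6) over $j\le\min\{r,T\}$ and apply (4). The remaining $X_j$ are zero. ∎

*Proof of Theorem IV.1(b).* The error never exceeds $k$, so we may assume $T\le\epsilon^{-s}\ln k$. The $X_j$ are nonincreasing, so the total number of hits is
$$\sum_{j\le T}X_j\le\left(1+\frac Tr\right)\sum_{j\le r}X_j.$$
Each hit costs $s$. By Lemma A.2,
$$\overline{\operatorname{err}}_T\le Cs^2\epsilon^sk(1+T/r)\le Cs^3\epsilon^sk(1+T/\ln k).\qquad∎$$

### C. The Efficient Attack

Finding large Fourier coefficients by list decoding goes back to Goldreich and Levin [17]. Our tests form an almost independent sample space as in [18], and we decode them by the Reed–Solomon and Hadamard method used in [19]. We need the following result.

**Theorem A.3** (Guruswami and Sudan [20]). *Let $\mathbb F$ be a finite field. Given $J$ distinct points of $\mathbb F^2$, possibly with repeated first coordinates, and an integer $D\ge1$, one can find all polynomials of degree at most $D$ that pass through more than $\sqrt{DJ}$ of the points, in time polynomial in $J$, $D$ and $|\mathbb F|$.*

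Let $d=2s$, and choose a prime $p$ with $16/\epsilon<p\le32/\epsilon$. Put
$$\nu=\lceil\log_p(k+1)\rceil,\qquad D=2d\nu,\qquad\theta=p^{-d}/4.$$
Let $Q$ be the least power of $p$ exceeding $16D/\theta^4$, so that $Q\le p^{O(d)}\ln k$. Write $\mathbb F=\mathbb F_Q$, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_p$ be the trace.

Choose distinct nonzero $z_1,\dots,z_k\in\mathbb F_{p^\nu}$. For $a\in\mathbb F_p^k$, the sums $\sum_ja_jz_j^h$ with $1\le h\le2d$ have $D$ coordinates over $\mathbb F_p$ in total. Let $P_a$ be the polynomial of degree less than $D$ with these coordinates as coefficients. The map $a\mapsto P_a$ is linear. By the Vandermonde determinant, it is injective on vectors of Hamming weight at most $d$. Syndrome decoding [21] inverts it on such vectors in time polynomial in $pk$.

Write $P_j$ for the polynomial of the $j$th unit vector. For $(x,y)\in\mathbb F^2$, define the *test*
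$$W(x,y)=\{j:\operatorname{Tr}(yP_j(x))=0\}.$$
Since $P_j\ne0$, node $j$ lies in at most a $1/p+D/Q\le\epsilon/8$ fraction of the tests. Call a test *small* if it has at most $\epsilon k/2$ nodes. By Markov's inequality, at least $3/4$ of the tests are small.

Given $g:\mathbb F^2\to\{0,1\}$, call a set $N$ of at most $d$ nodes *consistent* with $g$ if $g(x,y)=0$ whenever $N\subseteq W(x,y)$.

**Lemma A.4.** *Given $g$ with mean at least $1/2$, one can compute in time $k^{O(1)}p^{O(d)}$ a list $a^{(1)},a^{(2)},\dots$ of distinct nonzero vectors of weight at most $d$ with the following property. For every consistent $N$, there are $\tau\ge1$ and $M\le800\tau^{5/2}$ such that exactly $\tau$ of the first $M$ vectors are supported in $N$.*

*Proof.* Let $\omega$ be a primitive complex $p$th root of unity. Put $\chi_a(x,y)=\omega^{\operatorname{Tr}(yP_a(x))}$ and $\hat g(a)=\mathbb E[g\chi_a]$, with $(x,y)$ uniform. Let $\mathcal L$ consist of the nonzero $a$ of weight at most $d$ with $|\hat g(a)|\ge\theta$, in order of decreasing $|\hat g(a)|$.

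To compute $\mathcal L$, put $g_x(z)=\mathbb E_y[g(x,y)\omega^{\operatorname{Tr}(yz)}]$. By Parseval's identity, at most $4Q/\theta^2$ points $(x,z)$ satisfy $|g_x(z)|\ge\theta/2$. We have $\hat g(a)=\mathbb E_x\,g_x(P_a(x))$ and $|g_x|\le1$. So for $a\in\mathcal L$, the polynomial $P_a$ passes through at least $\theta Q/2$ of these points. Our choice of $Q$ gives $\theta Q/2>\sqrt{4DQ/\theta^2}$, so Theorem A.3 finds $P_a$. We syndrome-decode the polynomials found, keep the vectors that belong to $\mathcal L$, and sort them. The squared magnitudes lie in $\mathbb Q(\omega)$ and can be compared exactly within the stated time.

Let $\Sigma=\sum_{a\in\mathcal L}|\hat g(a)|^2$. For distinct $a,a'\in\mathcal L$,
$$\mathbb E[\chi_a\overline{\chi_{a'}}]=\mathbb P_x\big(P_a(x)=P_{a'}(x)\big)\le D/Q.$$
The Gram matrix of these functions thus has norm at most $1+|\mathcal L|D/Q$. Since $\mathbb Eg^2\le1$ and $|\mathcal L|\le\Sigma/\theta^2$, we get $\Sigma\le1+\Sigma/2$. Hence $\Sigma\le2$, and
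$$|\hat g(a^{(M)})|\le\sqrt{2/M}.\tag{7}$$

For a consistent $N$,
$$0=\mathbb E\big[g\cdot\mathbb 1[N\subseteq W]\big]=p^{-|N|}\sum_{\operatorname{supp}a\subseteq N}\hat g(a).$$
The term $a=0$ is at least $1/2$. The terms of magnitude below $\theta$ have total magnitude at most $p^d\theta=1/4$. So the members of $\mathcal L$ supported in $N$ have total magnitude at least $1/4$.

Let $M_1<M_2<\cdots$ be their positions in the list. If $M_\tau>800\tau^{5/2}$ for every $\tau$, then (7) bounds their total magnitude by $\frac1{20}\sum_{\tau\ge1}\tau^{-5/4}<\frac14$, a contradiction. ∎

The list can be as long as $p^{\Theta(d)}$, while a true vector on it may reveal only a few nodes. The next lemma bounds the number of guesses in terms of the number of nodes gained.

**Lemma A.5.** *Given $g$ with mean at least $1/2$, one can compute in time $k^{O(1)}p^{O(d)}$ families $\mathcal C_1,\dots,\mathcal C_d$ of sets of nodes such that:*

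1. *$\mathcal C_\gamma$ has at most $p^{100\gamma}$ members, each of size at most $\gamma d^3$.*
2. *For every consistent $N$, there are $\gamma$ and $\Gamma\in\mathcal C_\gamma$ with $|\Gamma\cap N|\ge\gamma$.*

*Alternatively, property 2 can be achieved with at most $(pd)^{6\gamma}$ members in $\mathcal C_\gamma$, each of size $\gamma$.*

*Proof.* Take the list from Lemma A.4. Let $\mathcal H_{M,\ell}$ be the multiset of supports of size at most $\ell$ among its first $M$ vectors. Write $\deg B$ for the number of members of $\mathcal H_{M,\ell}$ that contain $B$. When $\deg B\ge1$, define
$$\Gamma_{M,\ell}(B)=\{j:\deg(B\cup\{j\})\ge d^{-3}\deg B\}.$$
This set contains $B$. It has at most $\ell d^3$ elements, because $\sum_j\deg(B\cup\{j\})\le\ell\deg B$.

Let $\mathcal C_\gamma$ consist of all these sets with $M\le p^{48\gamma}$ and $\ell\le\gamma$. For each $M$ and $\ell$ there are at most $2^\ell M$ choices of $B$. Hence $|\mathcal C_\gamma|\le\gamma2^\gamma p^{96\gamma}\le p^{100\gamma}$, which proves property 1.

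Fix a consistent $N$, and take $M$ and $\tau$ from Lemma A.4. Let $\ell$ be the largest weight among the $\tau$ vectors supported in $N$. Work in $\mathcal H_{M,\ell}$, and set
$$\gamma=\max_B|\Gamma_{M,\ell}(B)\cap N|.$$
Taking $B$ to be a support of size $\ell$ inside $N$ shows that $1\le\ell\le\gamma\le d$. It remains to prove $M\le p^{48\gamma}$.

Consider an ordering $(j_1,\dots,j_h)$ of a member of $\mathcal H_{M,\ell}$ contained in $N$. Call position $i$ *rare* if $j_i\notin\Gamma_{M,\ell}(\{j_1,\dots,j_{i-1}\})$. The degree of the prefix starts at $M$ or less, never increases, and ends at $1$ or more. Each rare position divides it by more than $d^3$. So the number $b$ of rare positions satisfies $d^b\le M^{1/3}$.

Given the prefix, there are at most $d$ choices at a rare position and at most $\gamma$ choices at any other position. Summing over the possible sets of rare positions, there are at most $2^h\gamma^hM^{1/3}$ such orderings of length $h$. The number of distinct members inside $N$ is therefore at most
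$$M^{1/3}\sum_h\frac{(2\gamma)^h}{h!}\le e^{2\gamma}M^{1/3}.$$
Each is the support of at most $p^\ell\le p^\gamma$ vectors. Since $p\ge17$, we obtain $\tau\le p^{2\gamma}M^{1/3}$. Thus
$$M\le800\tau^{5/2}\le800p^{5\gamma}M^{5/6},$$
which gives $M\le800^6p^{30\gamma}\le p^{48\gamma}$. This proves property 2.

For the alternative, let $\mathcal C_\gamma$ consist of the supports of size exactly $\gamma$ among the first $(pd)^{6\gamma}$ vectors. At most $(pd)^\ell$ vectors of weight at most $\ell$ are supported in $N$. Hence $M\le800(pd)^{5\ell/2}\le(pd)^{6\ell}$, and property 2 holds with $\gamma=\ell$. ∎

*Proof of Theorem IV.2.* Choose $n'=\lfloor\epsilon k/(2d^4)\rfloor\ge\epsilon k/(4d^4)$ targets uniformly at random. For each target $i$, keep a stack of pairs $(A,h)$, initially holding only $(\emptyset,0)$. Let $A_i$ be the set in the top pair, or $\emptyset$ if the stack is empty.

The attack runs in *epochs*. An epoch plays $W(x,y)\cup\bigcup_iA_i$ once for every $(x,y)$ whose test is small. Set $g_i(x,y)=1$ if this test was played and $i$ was not missing, and set $g_i(x,y)=0$ otherwise. After the epoch, update each nonempty stack as follows.

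- If $g_i$ has mean less than $1/2$, leave the stack unchanged.
- Otherwise, remove the top pair $(A,h)$ and apply Lemma A.5 to $g_i$. Push $(A\cup\Gamma,h+\gamma)$ for all $\gamma\le d-h$ and $\Gamma\in\mathcal C_\gamma$.

Every pair satisfies $|A|\le hd^3\le d^4$, so each round has at most $\epsilon k/2+n'd^4\le\epsilon k$ stragglers. There are $2^d$ sequences of positive integers with sum at most $d$, including the empty one. Hence at most $2^dp^{100d}$ pairs ever enter a stack.

Fix a target with $|N_i|\le d$. Call $(A,h)$ *correct* if $|A\cap N_i|\ge h$. We claim that its stack always contains a correct pair. This holds initially. Suppose that a correct pair $(A,h)$ is removed. By (1), the set $N=N_i\setminus A$ is consistent with $g_i$. Lemma A.5 supplies $\Gamma\in\mathcal C_\gamma$ with $|\Gamma\cap N|\ge\gamma$. Then $\gamma\le|N|\le d-h$, so the correct pair $(A\cup\Gamma,h+\gamma)$ is pushed. This proves the claim.

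The stack therefore never empties, so $g_i$ has mean at least $1/2$ in at most $2^dp^{100d}$ epochs. In every other complete epoch, $i$ is missing in at least $Q^2/4$ rounds, because at least $3Q^2/4$ tests are played. An epoch has at most $Q^2$ rounds. So if
$$T\ge2Q^2\left(2^dp^{100d}+1\right),$$
then $i$ is missing in at least $T/8$ rounds.

By Markov's inequality, the expected number of targets with $|N_i|\le d$ is at least $n'/2$. Consequently,
$$\overline{\operatorname{err}}_T\ge\frac1T\sum_t\mathbb E|Z_t|\ge\frac{n'}{16}\ge\frac{\epsilon k}{1024s^4}.\tag{8}$$
The bounds on time and rounds follow from $p\le32/\epsilon$ and $Q\le p^{O(d)}\ln k$.

With the alternative families of Lemma A.5, every pair satisfies $|A|\le d$, and at most $2^d(pd)^{6d}$ pairs enter a stack. We can then take $n'=\lfloor\epsilon k/(2d)\rfloor$. The same argument gives error at least $n'/16\ge\epsilon k/(128s)$. ∎

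*Proof of Corollary IV.3.* Clip $\tilde f$ to $[-k,k]$, which can only lower its error, and put $\xi=\sum_if_i-\tilde f$. In each round, let $\beta_i$ be the expectation of $\xi f_i$ given the placement, the past and $S_t$. By Bessel's inequality, $\sum_i\beta_i^2$ is at most the conditional expectation of $\xi^2$. If $N_i\subseteq S_t$, then $\tilde f$ is conditionally independent of $f_i$, so $\beta_i=1$.

Simulate $T_1=\lceil(2/\epsilon)^{Ks}\ln^2k\rceil$ steps of the attack above, repeating each straggler set for $R=\lceil512k^2\ln(128k^2T_1)\rceil$ rounds. After each step, report as missing the set $Z$ of tasks for which the average of $\xi f_i$ is at least $3/4$.

The martingale differences $\xi f_i-\beta_i$ are bounded by $4k$. By Azuma's inequality and a union bound, with probability at least $1-1/(64k)$, all $kT_1$ averages are within $1/4$ of the corresponding averages of $\beta_i$. On this event, $Z$ contains every task whose nodes all straggle. Moreover, every $i\in Z$ has average $\beta_i$ at least $1/2$, so the average conditional squared error during the step is at least $|Z|/4$.

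The bound on $\sum_t\mathbb E|Z_t|$ in (8) used only the implication in (1). It therefore holds for the idealized run that adds to $Z$ every task whose nodes all straggle. The two runs agree on the event above, and its complement contributes at most $1/64$ to the expected average of $|Z|$. The right side of (8) is at least $1/32$. So the expected average squared error is at least $\epsilon k/(8192s^4)$.

Restarting with fresh targets every $RT_1$ rounds gives half of this bound for every $T\ge RT_1$. ∎

### D. Migration

*Proof of Theorem IV.4(a).* Let $L=\lceil16s\epsilon^{-s}\ln k\rceil$. Run Algorithm 1 with $u=k$, restarting it with fresh targets every $L$ rounds. By (3), Lemma A.1 applies to each run.

There are at least $T/(2L)$ complete runs, and each starts with at least $n/(2s)$ thin targets in expectation. Each change to a set $N_i$ lowers the bound of Lemma A.1 by at most $L$. Therefore
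$$\overline{\operatorname{err}}_T\ge\frac n{16s}-L\mu k\ge\frac{\epsilon k}{128s^3}-L\mu k.$$
This is at least $\epsilon k/(256s^3)$ when $\mu\le\epsilon/(256s^3L)$. ∎

*Proof of Theorem IV.4(b).* Consider one phase, conditioned on everything before it. The adversary's observations are determined by the labels of all groups hit, whether or not those groups store data. Since $T_0\le\epsilon^{-s}\ln k$, Lemma A.2 applies. If the phase ends early, we pad it with empty straggler sets for this purpose.

A group causes at most $r$ losses of a batch, and each loss is a hit. The total error in the phase is thus at most $(s+1)\sum_{j\le r}X_j$, whose expectation is at most $Cs^2\epsilon^skT_0$.

The initial number of spare groups lies between $k/(4s^2)$ and $k/(s(s+1))$. A phase can therefore end early only if $T_0>1$ and $X_r>k/(4s^2)$. Since $X_r\le\frac1r\sum_{j\le r}X_j$, Markov's inequality bounds the probability of the latter event by $Cs^4\epsilon^sT_0/\ln k$. Choose $c_1$ in (2) small enough that this is at most $1/2$ whenever $T_0>1$.

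Each phase then has full length with conditional probability at least $1/2$. At most $T/T_0+1$ full-length phases can begin in the first $T$ rounds. Hence the expected number of phases begun is at most $2(T/T_0+1)\le4T/T_0$. Summing the conditional error bounds over these phases gives $\overline{\operatorname{err}}_T\le Cs^2\epsilon^sk$.

A phase moves at most $k$ tasks at its start and at most $k/s$ tasks to spare groups. The migration rate is therefore at most $8/T_0\le Cs^4\epsilon^s/\ln k$. ∎
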